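\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{harris}{Harris' theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pe}{\preceq}
\newcommand{\ind}{\stackrel{\text{ind}}{\sim}}

\title{A short proof of geometric ergodicity for linear mixed models with several heavy-tailed random-effect components and arbitrary proper gamma priors}
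\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Bayesian mixed models often represent the random effects as scale mixtures of normals and are fitted with a three-block Gibbs sampler. De la Cruz and Humeniy proved geometric ergodicity of this sampler for several random-effect components, tail parameters on finite grids and rank-deficient designs. We give a shorter proof, under fewer hypotheses. Its main step shows that a small negative power of each precision parameter contracts on its own, by a factor that is a moment of a ratio of two chi-square variables. This removes the trace and rank inequalities of the original proof, and with them all conditions on the shapes of the gamma priors. Observing the chain just after the precisions are updated gives a direct minorization, which replaces the Feller argument. As a consequence, the sampler with normal, Student-$t$ or slash random effects and individual weights is geometrically ergodic for every design and all proper gamma priors. The argument also covers shared weights.
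\end{abstract}

\noindent\textbf{Keywords:} drift condition; Gibbs sampler; heavy-tailed random effects; minorization; rank-deficient design; variance components.

\section{Introduction}\label{sec:intro}

A common way to protect a linear mixed model against outlying subjects is to give each random effect a latent precision weight, so that its law is a scale mixture of normals \citep{Pinheiro2001,Rosa2003}. Under conditionally conjugate priors the posterior can be sampled by updating in turn the precision parameters, the weights, and the fixed and random effects. One wants this Gibbs sampler to be geometrically ergodic, since the usual central limit theorems behind Monte Carlo standard errors then apply \citep{Jones2004}.

When the random effects are normal, sufficient conditions were found by \citet{RH2012,RH2015} and \citet{AH2017}. Scale mixtures with one scale parameter were treated by \citet{dH2026a}. Our subject is Theorem~1 of \citet{dH2026b}, which allows several components, unknown tail parameters on finite grids and a design of any rank; \citet{dH2026c} extend it to heavy-tailed errors. These three papers impose lower bounds, determined by ranks of the design, on the shapes of the gamma priors. The proof in \citet{dH2026b} uses a drift function with five terms. It controls them through Schur complements, trace inequalities for Moore--Penrose inverses, a bound on the block leverages of a rescaled null space, and the theorem of \citet{Stewart1989} and \citet{OLeary1990} on scaled projections. A separate dominated convergence argument gives the Feller property, from which compact sets are shown to be petite.

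We prove the same theorem without this apparatus and without the conditions on the shapes (Theorem~\ref{thm:main}). Two changes make this possible.

First, we treat the errors as one more component and let each precision contract separately. Suppose that a precision $\lambda_k$ governs $q_k$ normal variables and has prior shape $a_k$. Apart from lower-order terms, one sweep multiplies $1/\lambda_k$ by at most a ratio $\chi^2_{q_k}/\chi^2_{q_k+2a_k}$ of independent chi-square variables. The moment of order $t$ of this ratio is less than one whenever $0<t<a_k$. No rank has to be computed, and all the covariance bounds we need come from the fact that an orthogonal projection is at most the identity.

Second, we observe the chain just after the precisions have been drawn. The weights are then not part of the state, and a minorization on compact sets can be read off the full conditionals.

Several ingredients are borrowed. The bounds for the weights (Lemma~\ref{lem:weights}) are those of \citet{dH2026a,dH2026b}, and so is the idea of estimating fractional moments of the random effects by splitting them along the null space of the design (Lemma~\ref{lem:effects}). The analogy between residuals and random effects is used for the error weights in \citet{dH2026c}. Fractional moments of the gamma full conditionals occur in \citet{RH2012}. Products of gamma ratios that fall below one for a suitable exponent have been used to control latent local scales by \citet{PalKhare2014}, \citet{Awad2026} and \citet{dH2026a,dH2026b,dH2026c}; what we add is their use for the precision parameters, where they make the design irrelevant. The determinant formula in Lemma~\ref{lem:normal} is classical \citep{Dikin1974,BenTal1990}, and cyclic reordering and direct minorization are standard devices for Gibbs samplers (see \citealp{Rosenthal1995}, for the latter). All five lemmas are proved below.

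Section~\ref{sec:model} sets up the sampler, Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:disc} explains why the conditions on the shapes disappear.

\section{Model and Gibbs sampler}\label{sec:model}

\subsection{Model}
The model is that of \citet{dH2026b}, except that the error precision carries the index $0$ instead of $e$. The data are $y\in\R^N$, and the designs $X$ ($N\times p$) and $Z$ ($N\times q$) are arbitrary. The $q$ random effects are divided into $K$ components of sizes $q_1,\dots,q_K\ge1$, and $k(i)$ is the component of coordinate $i$. Component $k$ has a tail parameter $d_k$ with prior $\pi_k$ on a finite set $\mathcal D_k$. Given probability laws $H_{i,d}$ on $\R_+=(0,\infty)$, $d\in\mathcal D_{k(i)}$, the model is
\begin{align*}
Y\mid\beta,u,\lambda&\sim\N_N(X\beta+Zu,\lambda_0^{-1}I_N),\\
u_i\mid\lambda,\eta,d&\ind\N\big(0,(\lambda_{k(i)}\eta_i)^{-1}\big),\qquad \eta_i\mid d\ind H_{i,d_{k(i)}},\qquad i=1,\dots,q,
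\end{align*}
with independent priors $\beta\sim\N_p(\mu_\beta,\Sigma_\beta)$, $\lambda_k\sim\Ga(a_k,b_k)$ for $0\le k\le K$, and $d_k\sim\pi_k$ for $1\le k\le K$. The matrix $\Sigma_\beta$ is positive definite, and the shapes $a_k$ and rates $b_k$ are positive. The likelihood is at most $\lambda_0^{N/2}$, so the posterior $\pi$ is proper.

Put $\theta=(\beta^T,u^T)^T$, $W=(X\ Z)$, $\Lambda=\diag(\lambda_{k(i)}\eta_i)_{i=1}^q$ and $q_0=N$. The vector governed by $\lambda_k$ is $z_k\in\R^{q_k}$, where
\[
z_0=y-W\theta,\qquad z_k=(\eta_i^{1/2}u_i)_{i:k(i)=k}\quad(1\le k\le K).
\]

\subsection{Full conditionals}
Write $m_a(H)=\int\eta^aH(\dd\eta)$. We assume throughout that $m_{1/2}(H_{i,d})<\infty$ for all $i$ and $d$. For such a law $H$ and $s\ge0$, the \emph{tilted law} $H_s$ is the probability proportional to $\eta^{1/2}e^{-s\eta}H(\dd\eta)$, and $\E_s$ is its expectation. Let $\nu$ be the probability law on the pairs $(d,\eta)$ that is proportional to $\prod_k\pi_k(d_k)\prod_i\eta_i^{1/2}H_{i,d_{k(i)}}(\dd\eta_i)$. The three full conditionals can be written as follows.
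\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Given $(d,\eta,\theta)$, draw independent $G_k\sim\chi^2_{q_k+2a_k}$ and set
\[
\lambda_k=\frac{G_k}{2b_k+\norm{z_k}^2},\qquad k=0,\dots,K.
\]
\item Given $(\lambda,\theta)$, the pair $(d,\eta)$ has a density with respect to $\nu$ proportional to $\exp(-\sum_i\tau_i\eta_i)$, where $\tau_i=\lambda_{k(i)}u_i^2/2$. In particular, the law of $\eta_i$ is a mixture of the laws $(H_{i,d})_{\tau_i}$, $d\in\mathcal D_{k(i)}$.
\item Given $(\lambda,d,\eta)$, the vector $\theta$ is normal, with density proportional to $\exp\{-\frac12\norm{D^{1/2}(\tilde y-A\theta)}^2\}$, where
\[
A=\begin{pmatrix}X&Z\\\Sigma_\beta^{-1/2}&0\\0&I_q\end{pmatrix},\qquad
\tilde y=\begin{pmatrix}y\\\Sigma_\beta^{-1/2}\mu_\beta\\0\end{pmatrix},\qquad
D=\diag(\lambda_0I_N,I_p,\Lambda).
\]
The matrix $A$ has full column rank, and only $D$ depends on $(\lambda,\eta)$.
\end{enumerate}

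\subsection{The Markov chains}\label{sec:chains}
One iteration of the Gibbs chain $\Phi$ performs (i), (ii) and (iii) in this order; this is Algorithm~1 of \citet{dH2026b}. Its kernel factors as $P_\Phi=ST$. Here $S$ performs (i) and keeps only $(\lambda,u)\in\mathsf X=\R_+^{K+1}\times\R^q$, which is all that the other steps use, and $T$ performs (ii) and (iii) and returns the full state. We work with the kernel $P=TS$ on $\mathsf X$, one step of which is
\begin{equation}\label{eq:step}
(\lambda,u)\ \xrightarrow{\ \text{(ii)}\ }\ (d,\eta)\ \xrightarrow{\ \text{(iii)}\ }\ \theta'=(\beta',u')\ \xrightarrow{\ \text{(i)}\ }\ \lambda',
\end{equation}
the new state being $(\lambda',u')$. Since $\pi ST=\pi$, the law $\bar\pi=\pi S$ is invariant for $P$, and
\begin{equation}\label{eq:transfer}
\bar\pi T=\pi,\qquad P_\Phi^{n+1}=SP^nT\quad(n\ge0).
\end{equation}

\section{Main results}\label{sec:results}

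\subsection{Notation}
For real $n>0$ and $t>-n/2$ let $g_n(t)=\Gamma(\frac n2+t)/\Gamma(\frac n2)$, so that $\E[(\chi^2_n)^t]=2^tg_n(t)$. For $a>0$, the moment of order $t\in[0,a]$ of a ratio $\chi^2_n/\chi^2_{n+2a}$ of independent variables is
\[
\rho_{n,a}(t)=g_n(t)\,g_{n+2a}(-t)=\frac{\Gamma(\frac n2+t)\,\Gamma(\frac n2+a-t)}{\Gamma(\frac n2)\,\Gamma(\frac n2+a)}.
\]
This function equals one at $t=0$ and at $t=a$, and it is strictly log-convex because $\Gamma$ is. Therefore
\begin{equation}\label{eq:rho}
\rho_{n,a}(t)<1\qquad\text{for }0<t<a.
\end{equation}

Let $\Pi_Z$ be the orthogonal projection onto the null space $\mathcal N(Z)$. As in \citet{dH2026b}, define for $c\in(0,1]$ and $1\le j\le q$
\begin{gather*}
\kappa_H(c)=\limsup_{s\to\infty}s^{-c}\,\E_s[\eta^{-c}],\qquad \kappa_j(c)=\max_{d\in\mathcal D_{k(j)}}\kappa_{H_{j,d}}(c),\\
R_j(c)=g_1(c)\,\kappa_j(c),\qquad s_j(c)=\sum_{i=1}^q|(\Pi_Z)_{ij}|^{2c}.
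\end{gather*}
We call $\Phi$ \emph{geometrically ergodic} if it is Harris ergodic and, for some $\varrho<1$ and some finite function $M$, $\norm{P_\Phi^n(\phi,\cdot)-\pi}_{\mathrm{TV}}\le M(\phi)\varrho^n$ for every $n$ and every starting state $\phi$.

\subsection{Geometric ergodicity}

\begin{theorem}\label{thm:main}
The chain $\Phi$ is geometrically ergodic if, for some $c\in(0,1]$,
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=*]
\item\label{H1} $m_{c+1/2}(H_{i,d})$ and $\kappa_{H_{i,d}}(c)$ are finite for all $i$ and all $d\in\mathcal D_{k(i)}$;
\item\label{H2} $R_j(c)\,s_j(c)<1$ for all $j$.
\end{enumerate}
\end{theorem}

Theorem~1 of \citet{dH2026b} draws the same conclusion from \ref{H1}, \ref{H2} and three further hypotheses, so it is contained in Theorem~\ref{thm:main}. One of them is that, for each $i$, the laws $H_{i,d}$ are mutually absolutely continuous. The other two are equivalent to
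\begin{equation}\label{eq:old}
N+2a_0-2>r,\qquad\qquad q_k+2a_k-2>\delta_k\quad\text{for all $k\ge1$ with }\delta_k>0,
\end{equation}
where $r=\rank(Z)$ and $\delta_k$ is the dimension of the projection of $\mathcal N(Z)$ on the coordinates of component $k$. Conditions \eqref{eq:old} are mild for most designs, but if every subject is observed only once, for example, the first of them requires $a_0>1$.

\subsection{Arbitrary designs and the usual families}

Following \citet{dH2026b}, call $J\subset\{1,\dots,q\}$ a \emph{pivot set} if the columns of $Z$ outside $J$ form a basis of its column space. Their Corollary~2 also holds without \eqref{eq:old}, and its proof no longer requires a reparametrization of the sampler.

\begin{corollary}\label{cor:pivot}
In Theorem~\ref{thm:main}, \ref{H2} may be replaced by the condition that $R_j(c)<1$ for all $j$ in some pivot set.
\end{corollary}

\begin{corollary}\label{cor:families}
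Suppose that each $H_{i,d}$ is $\Ga(d/2,d/2)$ (Student-$t$), is $\mathrm{Beta}(d,1)$ (slash), or has compact support in $\R_+$ (as for normal and contaminated normal random effects). Then $\Phi$ is geometrically ergodic for all $X$ and $Z$, all finite grids and all $a_k,b_k>0$.
\end{corollary}

For normal random effects, this shows that the conditions on the shapes in Corollary~1 of \citet{AH2017} can be dropped as well.

\subsection{Shared weights}\label{sec:shared}

Now partition the coordinates into blocks $b$, each lying in one component $k(b)$, and let the $n_b$ coordinates of block $b$ share one weight $\eta_b\sim H_{b,d_{k(b)}}$. Steps (i) and (iii) keep their form, with $\eta_i=\eta_b$ for $i\in b$. In (ii) and in $\nu$, the index $i$ is replaced by $b$, with $\tau_b=\lambda_{k(b)}\norm{u_b}^2/2$ and with $\eta_b^{n_b/2}$ in place of $\eta_i^{1/2}$. Define $\kappa_b(c)$ like $\kappa_j(c)$, from the tilted laws proportional to $\eta^{n_b/2}e^{-s\eta}H_{b,d}(\dd\eta)$, and let $F_{bb'}=\sum_{i\in b,\,j\in b'}(\Pi_Z)_{ij}^2$.

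\begin{theorem}\label{thm:block}
The Gibbs chain with shared weights is geometrically ergodic if, for some $c\in(0,1]$, all the $m_{c+n_b/2}(H_{b,d})$ and $\kappa_b(c)$ are finite and
\begin{equation}\label{eq:blockcond}
\kappa_{b'}(c)\sum_b g_{n_b}(c)\,(F_{bb'}/n_b)^c<1\qquad\text{for every block }b'.
\end{equation}
\end{theorem}

The left-hand side of \eqref{eq:blockcond} equals the product $R_{b'}(c)\sigma_{b'}(c)$ in Theorem~2 of \citet{dH2026b}. That theorem is therefore also valid without \eqref{eq:old} and without mutual absolute continuity.

\section{Proofs}\label{sec:proofs}

We use the following general criterion \citep[Theorem~1.2]{HM2011}.

\begin{harris}
Let $P$ be a Markov kernel on $\mathsf X$, and let $V:\mathsf X\to[0,\infty)$ be measurable with $PV\le\gamma V+L$ for some $\gamma\in(0,1)$ and $L<\infty$. Suppose that for every $v>0$ there is a non-zero measure $\mu$ with $P(x,\cdot)\ge\mu$ whenever $V(x)\le v$. Then $P$ has a unique invariant probability $\bar\pi$, and there are $M_0<\infty$ and $\varrho\in(0,1)$ such that $\norm{P^n(x,\cdot)-\bar\pi}_{\mathrm{TV}}\le M_0\{1+V(x)\}\varrho^n$ for all $x$ and $n$.
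\end{harris}

Fix $c$ satisfying \ref{H1}. Expectations refer to one step \eqref{eq:step} from a given state $(\lambda,u)$. The letter $C$ denotes finite constants that may change from line to line and depend neither on that state nor on the variables drawn. The symbol $\pe$ is the positive semidefinite order. We often use that $x\mapsto x^a$ is concave and subadditive on $[0,\infty)$ for $0<a\le1$.

\subsection{Conditional moments}

\begin{lemma}\label{lem:normal}
The mean $\bar\theta=(\bar\beta,\bar u)=\E(\theta'\mid\eta)$ satisfies $\norm{\bar\theta}\le C$, and
\[
\Var(W\theta'\mid\eta)\pe\lambda_0^{-1}I_N,\qquad\Var(\beta'\mid\eta)\pe\Sigma_\beta,\qquad\Var(u'\mid\eta)\pe\Lambda^{-1}.
\]
\end{lemma}

\begin{proof}
By (iii), $\Var(D^{1/2}A\theta'\mid\eta)=D^{1/2}A(A^TDA)^{-1}A^TD^{1/2}$, which is an orthogonal projection. Hence $\Var(A\theta'\mid\eta)\pe D^{-1}$, and the three diagonal blocks of this inequality give the three covariance bounds.

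The mean solves $A^TDA\bar\theta=A^TD\tilde y$. Let $A^{(j)}$ be $A$ with column $j$ replaced by $\tilde y$. By Cramer's rule and the Cauchy--Binet formula,
\[
\bar\theta_j=\frac{\det(A^TDA^{(j)})}{\det(A^TDA)}
=\frac{\sum_\sigma D_\sigma\det A_\sigma\det A^{(j)}_\sigma}{\sum_\sigma D_\sigma(\det A_\sigma)^2},
\]
where $\sigma$ runs over the sets of $p+q$ rows, $A_\sigma$ and $A_\sigma^{(j)}$ are the corresponding square submatrices, and $D_\sigma=\prod_{l\in\sigma}D_{ll}>0$. So $\bar\theta_j$ is a weighted average of the finitely many fixed numbers $\det A^{(j)}_\sigma/\det A_\sigma$ with $\det A_\sigma\ne0$.
\end{proof}

\begin{lemma}\label{lem:weights}
For every $\epsilon>0$ there is $C$ such that, for all $j$,
\[
\E[\eta_j^c]\le C,\qquad
\E[(\lambda_{k(j)}\eta_j)^{-c}]\le2^{-c}\{\kappa_j(c)+\epsilon\}|u_j|^{2c}+C\lambda_{k(j)}^{-c}.
\]
\end{lemma}

\begin{proof}
Let $H$ be one of the finitely many laws $H_{j,d}$. For $s<s'$, the law $H_{s'}$ has a decreasing density with respect to $H_s$, so it is stochastically smaller. Thus $\E_s[\eta^c]\le\E_0[\eta^c]=m_{c+1/2}(H)/m_{1/2}(H)$, and $\E_s[\eta^{-c}]$ is non-decreasing in $s$. The latter is at most $\{\kappa_j(c)+\epsilon\}s^c$ for all large $s$, and hence at most $\{\kappa_j(c)+\epsilon\}s^c+C$ for all $s\ge0$. Take $s=\lambda_{k(j)}u_j^2/2$ and average over $d$.
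\end{proof}

\subsection{The precisions}

From now on fix $t$ with $0<t<\min\{c/2,a_0,\dots,a_K\}$. By \eqref{eq:rho}, $\bar\rho=\max_{0\le k\le K}\rho_{q_k,a_k}(t)<1$.

\begin{lemma}\label{lem:precisions}
For $k=0,\dots,K$, we have $\E[\lambda_k']\le C$ and $\E[(\lambda_k')^{-t}]\le\bar\rho\,\lambda_k^{-t}+C$.
\end{lemma}

\begin{proof}
By (i), $\lambda_k'=G_k/(2b_k+\norm{z_k}^2)$, where $z_k$ is computed from $(\eta,\theta')$ and is independent of $G_k$. The first bound follows from $\lambda_k'\le G_k/(2b_k)$.

Given $\eta$, the vector $z_k$ is normal. By Lemma~\ref{lem:normal}, its covariance $\Sigma_k$ and mean $\bar z_k$ satisfy $\Sigma_k\pe\lambda_k^{-1}I_{q_k}$ and $\norm{\bar z_k}^2\le C(1+\sum_i\eta_i)$. Since $t\le c$, Lemma~\ref{lem:weights} gives $\E\norm{\bar z_k}^{2t}\le C$. Represent $z_k$ as $\bar z_k+\Sigma_k^{1/2}\xi$, with $\xi\sim\N_{q_k}(0,I)$ independent of $\eta$. Then $\norm{z_k}\le\norm{\bar z_k}+\lambda_k^{-1/2}\norm\xi$, and, because $2t\le1$,
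\[
\E[(2b_k+\norm{z_k}^2)^t]\le(2b_k)^t+\E\norm{\bar z_k}^{2t}+\lambda_k^{-t}\,\E\norm\xi^{2t}\le C+2^tg_{q_k}(t)\,\lambda_k^{-t}.
\]
Multiplying by $\E[G_k^{-t}]=2^{-t}g_{q_k+2a_k}(-t)$ gives $\E[(\lambda_k')^{-t}]\le\rho_{q_k,a_k}(t)\lambda_k^{-t}+C$.
\end{proof}

\subsection{The random effects}

Theorem~\ref{thm:main} needs the next lemma only for $\Pi=\Pi_Z$.

\begin{lemma}\label{lem:effects}
Let $\Pi$ be a fixed $q\times q$ matrix that acts as the identity on $\mathcal N(Z)$. For every $\epsilon>0$ there is $C$ such that, for all $i$,
\[
\E|u_i'|^{2c}\le(1+\epsilon)\,g_1(c)\sum_{j=1}^q|\Pi_{ij}|^{2c}\{\kappa_j(c)+\epsilon\}|u_j|^{2c}+C\Big(1+\sum_{k=0}^K\lambda_k^{-c}\Big).
\]
\end{lemma}

\begin{proof}
Since $I-\Pi$ vanishes on $\mathcal N(Z)$, it equals $BZ$ for some matrix $B$. Using $Zu'=W\theta'-X\beta'$, we can write $u'=\zeta+w$ with
\[
\zeta=\Pi(u'-\bar u),\qquad w=\bar u+BW(\theta'-\bar\theta)-BX(\beta'-\bar\beta).
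\]
Lemma~\ref{lem:normal}, applied to each term of $w$, gives $\E\norm w^2\le C(1+\lambda_0^{-1})$, and so $\E\norm w^{2c}\le C(1+\lambda_0^{-c})$. By the same lemma, $\zeta_i$ is, given $\eta$, a centred normal variable with variance at most $\sum_j\Pi_{ij}^2(\lambda_{k(j)}\eta_j)^{-1}$. Hence
\begin{equation}\label{eq:zeta}
\E|\zeta_i|^{2c}\le2^cg_1(c)\sum_j|\Pi_{ij}|^{2c}\,\E[(\lambda_{k(j)}\eta_j)^{-c}].
\end{equation}
Finally,
\begin{equation}\label{eq:split}
|u_i'|^{2c}\le\{(1+\epsilon)\zeta_i^2+(1+\epsilon^{-1})w_i^2\}^c\le(1+\epsilon)|\zeta_i|^{2c}+(1+\epsilon^{-1})\norm w^{2c}.
\end{equation}
Take expectations in \eqref{eq:split} and use \eqref{eq:zeta} and Lemma~\ref{lem:weights}.
\end{proof}

\subsection{Minorization}

\begin{lemma}\label{lem:minor}
For every compact $\mathsf C\subset\mathsf X$ there is a non-zero measure $\mu$ with $P(x,\cdot)\ge\mu$ for all $x\in\mathsf C$.
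\end{lemma}

\begin{proof}
We may assume that $\mathsf C$ is not empty. On $\mathsf C$ all the $\tau_i$ are at most some $\bar\tau$. The normalizing constant in (ii) is at most one, so the density of $(d,\eta)$ with respect to $\nu$ is at least $\exp(-\bar\tau\sum_i\eta_i)$. The normal density in (iii) is positive and continuous in $(\lambda,\eta,\theta')$, so its minimum $f(\eta,\theta')$ over $(\lambda,u)\in\mathsf C$ is positive and continuous. From every state in $\mathsf C$, the law of $(d,\eta,\theta')$ therefore dominates one and the same non-zero measure, with density $\exp(-\bar\tau\sum_i\eta_i)f(\eta,\theta')$ with respect to $\nu\otimes\mathrm{Leb}$. The new state $(\lambda',u')$ is drawn from $(\eta,\theta')$ by a kernel that does not involve $(\lambda,u)$. Applying this kernel to that measure gives $\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

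Let $U(u)=\sum_i|u_i|^{2c}$. By \ref{H2}, $\gamma=(1+\epsilon)g_1(c)\max_j\{\kappa_j(c)+\epsilon\}s_j(c)$ is less than one for small $\epsilon$. Summing Lemma~\ref{lem:effects} over $i$, with $\Pi=\Pi_Z$, gives
\begin{equation}\label{eq:U}
\E\,U(u')\le\gamma\,U(u)+C\Big(1+\sum_{k=0}^K\lambda_k^{-c}\Big).
\end{equation}
To match the exponent of Lemma~\ref{lem:precisions}, raise \eqref{eq:U} to the power $t/c<1$. By Jensen's inequality and subadditivity, there is a constant $C_1$ with
\[
\E[U(u')^{t/c}]\le\gamma^{t/c}\,U(u)^{t/c}+C_1\Big(1+\sum_{k=0}^K\lambda_k^{-t}\Big).
\]
Choose $\alpha>C_1/(1-\bar\rho)$ and set
\[
V(\lambda,u)=U(u)^{t/c}+\sum_{k=0}^K(\alpha\lambda_k^{-t}+\lambda_k).
\]
Together with Lemma~\ref{lem:precisions}, the last inequality yields
\[
PV\le\max\{\gamma^{t/c},\ \bar\rho+C_1/\alpha\}\,V+C,
\]
and the maximum is less than one. The sublevel sets of $V$ are compact in $\mathsf X$, so by Lemma~\ref{lem:minor} Harris' theorem applies to $P$, whose invariant probability is $\bar\pi=\pi S$. By \eqref{eq:transfer}, for every state $\phi$ of $\Phi$,
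\[
\norm{P_\Phi^{n+1}(\phi,\cdot)-\pi}_{\mathrm{TV}}\le\int S(\phi,\dd x)\,\norm{P^n(x,\cdot)-\bar\pi}_{\mathrm{TV}}\le M_0\{1+SV(\phi)\}\varrho^n.
\]
Here $SV(\phi)<\infty$, because $G_k$ and $G_k^{-t}$ are integrable. This is the required bound. It also gives Harris ergodicity, which is equivalent to convergence in total variation to $\pi$ from every starting state \citep[Proposition~6.3]{Nummelin1984}. \qed

\medskip
Condition \ref{H2} served only to obtain \eqref{eq:U}. The rest of the proof applies to any continuous $U\ge0$ that has bounded sublevel sets and satisfies \eqref{eq:U} with some $\gamma\in[0,1)$. The remaining results follow by choosing such a $U$.

\subsection{Proofs of Corollaries~\ref{cor:pivot} and~\ref{cor:families}}

Let $J$ be the pivot set, and let $\Pi$ map $v\in\R^q$ to the unique element of $\mathcal N(Z)$ that agrees with $v$ on $J$. Then $\Pi$ is the identity on $\mathcal N(Z)$, its columns outside $J$ vanish, and its $J\times J$ block is an identity matrix. Take
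\[
U(u)=\sum_{i\in J}|u_i|^{2c}+\epsilon\sum_{i\notin J}|u_i|^{2c}.
\]
In the bound for $\E\,U(u')$ given by Lemma~\ref{lem:effects}, the coefficient of $|u_j|^{2c}$ is zero for $j\notin J$. For $j\in J$ it is
\[
(1+\epsilon)\,g_1(c)\{\kappa_j(c)+\epsilon\}\Big(1+\epsilon\sum_{i\notin J}|\Pi_{ij}|^{2c}\Big),
\]
which tends to $R_j(c)<1$ as $\epsilon\downarrow0$. So \eqref{eq:U} holds for small $\epsilon$, and Corollary~\ref{cor:pivot} follows.

The laws in Corollary~\ref{cor:families} have all positive moments. Choose $c\in(0,1]$ smaller than $d/2$ for every Student-$t$ or slash parameter $d$ in the grids. If $H$ has compact support in $\R_+$, then $\kappa_H(c)=0$. If $H=\Ga(d/2,d/2)$, then $H_s=\Ga(\frac{d+1}2,\frac d2+s)$, so $\kappa_H(c)=g_{1+d}(-c)$. If $H=\mathrm{Beta}(d,1)$, then under $H_s$ the variable $s\eta$ has the $\Ga(d+\frac12,1)$ law conditioned on $(0,s)$, so $\kappa_H(c)=g_{1+2d}(-c)$. Thus $g_1(c)\kappa_H(c)$ is $0$, $\rho_{1,d/2}(c)$ or $\rho_{1,d}(c)$, and by \eqref{eq:rho} $R_j(c)<1$ for all $j$. Corollary~\ref{cor:pivot} now applies with any pivot set. \qed

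\subsection{Proof of Theorem~\ref{thm:block}}

Lemma~\ref{lem:normal} holds for every positive vector of weights. The proof of Lemma~\ref{lem:weights} uses only that the tilted laws are exponential tilts of one finite measure. It therefore gives $\E[\eta_b^c]\le C$ and
\[
\E[(\lambda_{k(b)}\eta_b)^{-c}]\le2^{-c}\{\kappa_b(c)+\epsilon\}\norm{u_b}^{2c}+C\lambda_{k(b)}^{-c}.
\]
Lemmas~\ref{lem:precisions} and~\ref{lem:minor} follow as before, with the weights indexed by blocks. It remains to prove \eqref{eq:U} for $U(u)=\sum_b\norm{u_b}^{2c}$.

Take $\zeta$ and $w$ from the proof of Lemma~\ref{lem:effects}, with $\Pi=\Pi_Z$. Let $\omega_1,\dots,\omega_{n_b}$ be the eigenvalues of $\Var(\zeta_b\mid\eta)$. By Lemma~\ref{lem:normal}, their average $\bar\omega$ is at most $\sum_{b'}(F_{bb'}/n_b)(\lambda_{k(b')}\eta_{b'})^{-1}$. We now argue as in Lemma~7 of \citet{dH2026b}. For independent standard normal $\xi_l$, the function $\omega\mapsto\E[(\sum_l\omega_l\xi_l^2)^c]$ is concave and symmetric, so it does not decrease when every $\omega_l$ is replaced by $\bar\omega$. Hence $\E(\norm{\zeta_b}^{2c}\mid\eta)\le2^cg_{n_b}(c)\,\bar\omega^c$. Using this in place of \eqref{eq:zeta}, and \eqref{eq:split} with norms of blocks in place of absolute values, we get
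\[
\E\norm{u_b'}^{2c}\le(1+\epsilon)\,g_{n_b}(c)\sum_{b'}(F_{bb'}/n_b)^c\{\kappa_{b'}(c)+\epsilon\}\norm{u_{b'}}^{2c}+C\Big(1+\sum_{k=0}^K\lambda_k^{-c}\Big).
\]
Summing over $b$ and using \eqref{eq:blockcond} gives \eqref{eq:U} for small $\epsilon$. \qed

\section{Discussion}\label{sec:disc}

Lemma~\ref{lem:precisions} shows where conditions \eqref{eq:old} come from. The first moment of $\chi^2_{q_k}/\chi^2_{q_k+2a_k}$, when finite, is $q_k/(q_k+2a_k-2)$, and it is less than one only for $a_k>1$. The earlier proof passes to first moments by Jensen's inequality, and its trace and leverage bounds then lower the numerator to $r$ or $\delta_k$. Conditions \eqref{eq:old} say that the resulting ratios are less than one. Keeping the exact moment and lowering its order instead gives a contraction for every $a_k>0$.

Like the original theorem, our result is qualitative. The exponent $t$ must be smaller than every shape, so $\bar\rho$ is close to one when some $a_k$ is small, and we have not estimated the mass of the measure in Lemma~\ref{lem:minor}. Ranks may well matter for numerical bounds on the rate. The proof also uses that all $a_k$ and $b_k$ are positive, so it does not cover the improper priors of \citet{RH2012} and \citet{AH2017}.

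\end{document}
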